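# Learned Weights for Neural Projection Operators: Sharp Rates and the Cost of Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural projection operator encodes its input by $N$ polynomial moments against one learned weight. We determine how accurate this encoder can be made on a compact subset of $L^2$ whose Kolmogorov widths decay like $n^{-\alpha}$. If the weight may change sign, the optimal worst-case error is $N^{-\min(\alpha,2\alpha^2)}$, up to logarithmic factors. For nonnegative weights it is $N^{-\alpha}$ when $\alpha>1/2$, and $N^{-2\alpha^2/(1+2\alpha)}$ when $\alpha<1/2$. Thus one learned weight guarantees an algebraic rate in the range where point samples guarantee none, and indefinite inner products outperform definite ones there by a power of $N$.

**Contents.** 1. Introduction. 2. Moment Widths of Learned Projections. 3. Learning Weights on the Hilbert Space. 4. Lower Bounds for Learned Weights. 5. Approximation Rates for Operator Learning. 6. Conclusions and Future Perspectives.

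## 1. Introduction

Many operator learning models begin by reducing an input function to finitely many numbers. DeepONet [10] records point values, while PCA-Net [1] records coordinates in a basis fitted to the data. Whatever is lost at this stage cannot be restored by the network that follows.

Zappala [15] introduced neural projection operators, which reduce the input by projecting it on polynomials orthogonal with respect to a learned weight $\rho$. The weight may change sign, so that it defines only a quasi-inner product. Assuming uniformly bounded projections, he proved that these models are universal approximators. In that proof the learned weight imitates a weight given in advance, and no bound on the dimension of the projection is obtained.

We ask what is gained by learning the weight. An optimal linear encoder of dimension $N$ adapts $N$ functions to the set of inputs, whereas here only one function is adapted. Can one function do the work of $N$? Does it help to let it change sign?

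In this article we answer both questions in $L^2$. To place the answer in context, consider all compact sets of inputs whose Kolmogorov widths are at most $(n+1)^{-\alpha}$. Table 1 gives the best exponent $\beta$ for which each type of encoder guarantees error $N^{-\beta}$, up to logarithms.

| Encoder | Adapted to the inputs | $\alpha>1/2$ | $\alpha<1/2$ | Source |
|---|---|---|---|---|
| Moments, signed weight | one function | $\alpha$ | $2\alpha^2$ | Theorem 5.1 |
| Moments, nonnegative weight | one function | $\alpha$ | $2\alpha^2/(1+2\alpha)$ | Theorem 5.1 |
| Moments, fixed weight | nothing | no rate | no rate | Remark 2.3 |
| Point values | $N$ points | $\alpha$ | no rate | [5, 7, 8, 9] |
| Arbitrary linear functionals | $N$ functions | $\alpha$ | $\alpha$ | classical |

*Table 1. Sharp worst-case exponents for encoders of dimension $N$.*

The closest earlier work compares point values with arbitrary linear functionals. Krieg and Ullrich [9] showed that the two have the same exponent for $\alpha>1/2$, and Dolbeault, Krieg and Ullrich [5] removed the remaining logarithm. Our result in that range is a consequence of theirs. For $\alpha\le1/2$, the error of point sampling can decay arbitrarily slowly [8, 7]. Our main contribution is the range $\alpha<1/2$, where, to our knowledge, the upper and lower bounds are all new.

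Several ingredients come from elsewhere. Multiplying by a random function and keeping few coefficients is the principle of the random demodulator [13], which was designed for sparse signals. Our change of density and multilevel analysis of least squares follow [3, 9]. The normalization of the polynomial basis is that of Tyler [14] and Forster [6]. The lower bounds use points so widely separated in scale that one term of a polynomial dominates, a device familiar from Newton polygons and stretched grids [2].

Section 2 defines the quantities to be estimated. Section 3 constructs good weights, and Section 4 constructs sets on which no weight does better. Section 5 combines the two and applies them to operators. Section 6 lists what remains open.

## 2. Moment Widths of Learned Projections

Let $\mu$ be a Borel probability measure on a compact set $S\subset\mathbb R^d$. Scalars are real. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ for $L^2$ norms and operator norms. The following is assumed throughout.

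**Hypothesis 2.1.** The zero set of every nonzero polynomial is $\mu$-null.

This holds for every absolutely continuous measure, and it implies that $\mu$ has no atoms.

Fix spaces of polynomials $V_1\subset V_2\subset\cdots$ with $\dim V_N=N$, such that $V_1$ consists of the constants and every polynomial lies in some $V_N$. Let $v=(v_1,\dots,v_N)^T$ be a basis of $V_N$. A *weight* is any $\rho\in L^2(\mu)$, and its moment map is
$$M_\rho f=\int f\,v\,\rho\,d\mu\in\mathbb R^N .$$
Suppose that $V_N$ has a basis $p_1,\dots,p_N$ that is orthogonal for $\rho$, with $\int p_k^2\rho\,d\mu\ne0$. The projection used in [15] is then
$$P_Nf=\sum_{k=1}^N\frac{\int fp_k\rho\,d\mu}{\int p_k^2\rho\,d\mu}\,p_k ,$$
and its coefficient vector is an invertible linear image of $M_\rho f$.

**Definition 2.2.** The *moment width* of a compact set $X\subset L^2(\mu)$ is
$$m_N(X)=\inf_\rho\ \inf_D\ \sup_{f\in X}\|f-D(M_\rho f)\|,$$
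where the decoder $D:\mathbb R^N\to L^2(\mu)$ is an arbitrary map. Restricting to $\rho\ge0$ defines $m_N^+(X)$.

Both quantities are independent of the basis $v$ and nonincreasing in $N$. We compare them with the Kolmogorov widths
$$d_n(X)=\inf_{\dim F\le n}\ \sup_{f\in X}\operatorname{dist}(f,F),$$
where $F$ ranges over linear subspaces. Let $\mathcal K_\alpha$ be the family of compact sets with $d_n(X)\le(n+1)^{-\alpha}$ for all $n\ge0$.

We write $A\lessapprox B$ if $A\le C(\log N)^CB$ for all large $N$. Constants depend at most on $\alpha$.

**Remark 2.3.** A weight fixed in advance guarantees no rate. Given $\rho$ and any sequence $N_k$, choose unit vectors $g_k\perp\rho V_{N_k}$. The set $\{0\}\cup\{\pm k^{-\alpha}g_k:k\ge1\}$ belongs to $\mathcal K_\alpha$. With $N_k$ moments, every decoder has error at least $k^{-\alpha}$ on it.

## 3. Learning Weights on the Hilbert Space

We begin with the normalization of [14, 6], whose short proof we include.

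**Lemma 3.1.** *Let $\nu\ll\mu$ be a probability measure. There is an invertible matrix $B$ such that $u=Bv/|Bv|$ satisfies $\int uu^Td\nu=I/N$.*

*Proof.* Since $1\in V_N$, the vector $v$ never vanishes. Put $\hat v=v/|v|$. By Hypothesis 2.1 and compactness of the sphere, there is $\tau\in(0,1)$ such that $\nu(|\langle a,\hat v\rangle|<\tau)\le1/(2N)$ for all unit vectors $a$.

If $\det B=1$, then $|B\hat v|\ge\|B\|^{1-N}$ everywhere, and $|B\hat v|\ge\tau\|B\|$ outside a set of measure at most $1/(2N)$. Hence
$$\int\log|B\hat v|\,d\nu\ge\tfrac12\log\|B\|+\log\tau .$$
The left side therefore attains its minimum on $\{\det B=1\}$. Differentiating at a minimizer along $e^{sA}B$ gives $\int\langle u,Au\rangle\,d\nu=0$ whenever $\operatorname{tr}A=0$. So $\int uu^Td\nu$ is a multiple of $I$, and its trace is $1$. ∎

The next theorem applies to every compact set. Unlike the bounds for point sampling, it requires no summability of the widths.

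**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $X\subset L^2(\mu)$ be compact, write $d_k=d_k(X)$, and let $K\ge1$ be an integer.*

*(a) If $K\le N/(C\log^CN)$, then*
$$m_N(X)\lessapprox d_K+\frac1{\sqrt N}\max_{K\le k\le KN}\sqrt k\,d_k .$$

*(b) If $K\le\sqrt N/(C\log^CN)$, then*
$$m_N^+(X)\lessapprox d_K+\sqrt{\frac KN}\max_{K\le k\le N}\sqrt k\,d_k .$$

*The implied constants are absolute, and the decoders can be taken linear.*

*Proof.* **Step 1: normalization.** Put $\ell=\lfloor\log_2N\rfloor$ and $k_l=2^lK$. By adding nearly optimal subspaces we obtain $F_0\subset\dots\subset F_\ell$ with
$$\dim F_0=K,\qquad\dim F_l\le2k_l,\qquad\sup_{f\in X}\operatorname{dist}(f,F_l)\le2d_{k_l}.$$
Let $\phi_l$ be a column vector whose entries form an orthonormal basis of $F_l$. Define a probability measure by
$$d\nu=\omega^2d\mu,\qquad\omega^2=\frac1{\ell+2}\Big(1+\sum_{l=0}^\ell\frac{|\phi_l|^2}{\dim F_l}\Big).$$
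Division by $\omega$ is an isometry from $L^2(\mu)$ onto $L^2(\nu)$. We transport $X$, $F_l$ and $\phi_l$ by it and keep their names. For the rest of the proof, integrals are taken against $\nu$. With $\Lambda=2(\ell+2)$ and $u$ from Lemma 3.1,
$$|u|=1,\qquad\int uu^T=\frac IN,\qquad|\phi_l|^2\le\Lambda k_l,\qquad\int\phi_l\phi_l^T=I.\tag{1}$$

For $h\in L^2(\nu)$ put $U_hf=\int hfu$. Then $\|U_h\|^2=\|\int h^2uu^T\|$. In the original variables, $U_h$ is the map $BM_\rho$ with $\rho=h\omega/|Bv|$. This $\rho$ lies in $L^2(\mu)$ and has the sign of $h$. It therefore suffices to construct $h$.

**Step 2: the decoder.** Let $\mathcal E$ be $U_h$ followed by a matrix, and suppose that $|\mathcal Eg|\ge\|g\|/2$ for $g\in F_0$. Then $\mathcal E|_{F_0}$ has a left inverse $D$ of norm at most $2$. If $Q_l$ is the orthogonal projection on $F_l$, then $f-D\mathcal Ef=(I-D\mathcal E)(f-Q_0f)$. For any $j\le\ell$,
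$$f-Q_0f=\sum_{l=1}^j(Q_l-Q_{l-1})f+(f-Q_jf).$$
Hence, for $f\in X$,
$$\|f-D\mathcal Ef\|\le2d_K+4\sum_{l=1}^j\|\mathcal E|_{F_l}\|\,d_{k_{l-1}}+4\|\mathcal E\|\,d_{k_j}.\tag{2}$$

**Step 3: Gaussian estimates.** A *Gaussian function* is a finite sum $\sum g_i\psi_i$, where the $g_i$ are independent standard normal variables and the $\psi_i$ are bounded functions, possibly vector-valued. In the scalar case its covariance is the operator $\sum\psi_i\otimes\psi_i$ on $L^2(\nu)$. We need three estimates.

First, let $\gamma$ be a Gaussian function with $\mathbb E|\gamma(x)|^2\le\sigma^2$ almost everywhere. Then $\mathbb E\exp(|\gamma(x)|^2/4\sigma^2)\le\sqrt2$, so
$$\mathbb E\big(|\gamma(x)|^2-\sigma^2\log^2N\big)_+\le C\sigma^2N^{-10}.\tag{3}$$
Splitting $|\gamma|^2$ at the level $\sigma^2\log^2N$ and using (1) gives
$$\mathbb E\Big\|\int|\gamma|^2uu^T\Big\|\lessapprox\frac{\sigma^2}N,\qquad\mathbb E\Big\|\int|\gamma|^2\phi_l\phi_l^T\Big\|\lessapprox\sigma^2.\tag{4}$$

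Second, the noncommutative Khintchine inequality [12, Theorem 4.1.1] states that, for $a\times b$ matrices $A_i$,
$$\mathbb E\Big\|\sum g_iA_i\Big\|\le\sqrt{2\log(a+b)}\,\max\Big(\Big\|\sum A_iA_i^T\Big\|,\Big\|\sum A_i^TA_i\Big\|\Big)^{1/2}.$$
Let $\zeta=\sum g_i\psi_i$ have covariance at most $\tau^2I$, and let $w$ be a fixed bounded vector function with at most $N$ entries. For $A_i=\int\psi_iw\phi_l^T$ and any vector $y$, we have $\sum_i|A_i^Ty|^2\le\tau^2\int\langle y,w\rangle^2|\phi_l|^2$. The analogous bound holds for the transposes. Therefore
$$\mathbb E\Big\|\int\zeta w\phi_l^T\Big\|\lessapprox\tau\Big\|\int|\phi_l|^2ww^T\Big\|^{1/2}+\tau\Big\|\int|w|^2\phi_l\phi_l^T\Big\|^{1/2}.\tag{5}$$

Third, if $\mathcal B$ is a matrix-valued bilinear map and $g'$ is an independent copy of a centered Gaussian vector $g$, then
$$\mathbb E\|\mathcal B(g,g)-\mathbb E\mathcal B(g,g)\|\le\mathbb E\|\mathcal B(g,g)-\mathcal B(g',g')\|\le2\,\mathbb E\|\mathcal B(g,g')\|.\tag{6}$$
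The first inequality is Jensen's. The second follows by passing to the independent pair $(g\pm g')/\sqrt2$.

Now write $\phi_0=(f_1,\dots,f_K)^T$ and set
$$\Gamma=\sum_{i\le N}\sum_{k\le K}(u_if_k)\otimes(u_if_k).$$
Since the functions $\sqrt Nu_i$ are orthonormal, Bessel's inequality and (1) give $\Gamma\preceq(\Lambda K/N)I$. A Gaussian function with covariance $\Gamma$ has pointwise variance $|\phi_0|^2\le\Lambda K$.

**Step 4: proof of (a).** Let $\zeta$ be a Gaussian function with covariance
$$R=\Gamma\Big(\Gamma+\frac1{4N}\Big)^{-1},$$
and put $\mathcal E=U_\zeta$. We have $R\preceq I$ and $R\preceq4N\Gamma$. Since $4N\Gamma-R$ is itself a covariance, $\mathbb E\zeta(x)^2\le4N\Lambda K$ almost everywhere. By (4), and by (5) with $w=u$,
$$\mathbb E\|\mathcal E\|\lessapprox\sqrt K,\qquad\mathbb E\|\mathcal E|_{F_l}\|\lessapprox1+\sqrt{k_l/N}.\tag{7}$$

We next bound $\mathcal E$ from below on $F_0$. If $g\in F_0$ is a unit vector, then $(u_ig)\otimes(u_ig)\preceq\Gamma$, and so $\langle(\Gamma+\frac1{4N})^{-1}u_ig,u_ig\rangle\le1$. Since $I-R=\frac1{4N}(\Gamma+\frac1{4N})^{-1}$,
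$$\mathbb E|\mathcal Eg|^2=\sum_{i=1}^N\langle Ru_ig,u_ig\rangle\ge1-\frac N{4N}=\frac34 .$$
Thus the matrix $Z=\int\zeta u\phi_0^T$ of $\mathcal E|_{F_0}$ satisfies $\mathbb EZ^TZ\succeq\frac34I$.

For an independent copy $Z'$ we have $Z^TZ'=\int\zeta'w\phi_0^T$, where $w=Z^Tu$. Here $\int ww^T=Z^TZ/N$. Moreover, $w$ is a Gaussian function with
$$\mathbb E|w(x)|^2\le\int\langle u(x),u(y)\rangle^2|\phi_0(y)|^2\,d\nu(y)\le\Lambda K/N.$$
Apply (6), then (5) conditionally on $Z$, and then (4) and (7). This gives
$$\mathbb E\|Z^TZ-\mathbb EZ^TZ\|\lessapprox\sqrt{K/N}\,(\mathbb E\|Z\|+1)\lessapprox\sqrt{K/N}.\tag{8}$$

There are $O(\log N)$ estimates in (7) and (8). By Markov's inequality, one realization satisfies all of them, at the price of another logarithm. The assumption on $K$ then gives $Z^TZ\succeq I/4$, so Step 2 applies. Taking $j=\ell$ in (2), and noting that $KN/2<k_\ell\le KN$, proves (a).

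**Step 5: proof of (b).** Let $G$ be a $K\times N$ standard Gaussian matrix, so that $\mathbb E\|G\|^2\le CN$. Put
$$\xi=Gu,\qquad\zeta=\langle\xi,\phi_0\rangle,\qquad t=\sqrt{\Lambda K}\log N,\qquad h=(t+\zeta)_+,\qquad\mathcal E=GU_h.$$
The function $\zeta$ has covariance $\Gamma$. Since $h^2\le2t^2+2\zeta^2$, estimate (4) gives $\mathbb E\|\mathcal E\|\lessapprox\sqrt K$.

Write $h=t+\zeta+\eta$, where $\eta^2\le(\zeta^2-t^2)_+$. The matrix of $\mathcal E|_{F_l}$ is
$$t\,G\int u\phi_l^T+\int\zeta\xi\phi_l^T+G\int\eta u\phi_l^T .$$
The matrix $\int u\phi_l^T$ has norm at most $N^{-1/2}$ and rank at most $2k_l$. On its range, $G$ has expected norm at most $\sqrt K+\sqrt{2k_l}$. So the first term has expected norm $\lessapprox\sqrt{Kk_l/N}$. The third term has norm at most $\|G\|\|\eta\|$, whose expectation is $O(N^{-3})$ by (3).

The second term is quadratic in $G$. Its mean is $\int\phi_0\phi_l^T$, because $\mathbb E\xi(x)\xi(x)^T=I$. Apply (6), and then (5) with $w=\xi$ and $\tau^2=\Lambda K/N$. Since $\int\xi\xi^T=GG^T/N$ and $\mathbb E|\xi(x)|^2=K$, estimates (1) and (4) bound the expected deviation from the mean by $\sqrt{K/N}(\sqrt{k_l}+\sqrt K)$, up to logarithms. Altogether,
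$$\mathbb E\Big\|\mathcal E|_{F_l}-\int\phi_0\phi_l^T\Big\|\lessapprox\sqrt{Kk_l/N}.$$

Again choose one realization satisfying all the estimates. The matrix $\int\phi_0\phi_l^T$ has norm $1$, and for $l=0$ it is the identity. The assumption on $K$ therefore gives $|\mathcal Eg|\ge\|g\|/2$ on $F_0$. Taking $j$ with $N/2<k_j\le N$ in (2) proves (b). ∎

When the widths decay faster, it is better to let the weight concentrate near $N$ points. We use the following case of [5, Theorem 3 and Corollary 4]. Let $\alpha>1/2$, and let $\mathcal F$ be a countable set of square-integrable functions on a measure space, with $d_n(\mathcal F)\le(n+1)^{-\alpha}$ for all $n$. Then there are points $x_1,\dots,x_N$ and functions $g_i\in L^2$ such that
$$\sup_{f\in\mathcal F}\Big\|f-\sum_{i=1}^Nf(x_i)g_i\Big\|\le C_\alpha N^{-\alpha}.\tag{9}$$

**Theorem 3.3.** *If $\alpha>1/2$ and $X\in\mathcal K_\alpha$, then $m_N^+(X)\le C_\alpha N^{-\alpha}$.*

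*Proof.* Choose $F_l\subset L^2(\mu)$ as in Step 1, with $K=1$ and for all $l\ge0$. Let $\psi_l$ be a vector listing an orthonormal basis of $F_l\ominus F_{l-1}$, where $F_{-1}=0$. Each $f\in X$ has an expansion $f=\sum_l\langle c_l(f),\psi_l\rangle$ with $|c_l(f)|\le C2^{-l\alpha}$.

Since $\int|\psi_l|\,d\mu\le2^{(l+1)/2}$, the series $\sum_l2^{-l\alpha}|\psi_l|$ converges on a set of full measure. On that set the expansions define representatives of all $f\in X$. They are pointwise bounded and uniformly Lipschitz for the separable metric
$$\varrho(x,y)=|x-y|+\sum_l2^{-l\alpha}|\psi_l(x)-\psi_l(y)|.$$
After discarding another null set, every $\varrho$-ball has positive measure.

Apply (9) to a countable dense subset of $X$. The estimate extends to $X$, since evaluations are continuous on $X$ by dominated convergence. By Hypothesis 2.1 we can move the points one at a time, arbitrarily little in $\varrho$, so that $v(x_1),\dots,v(x_N)$ become linearly independent. This changes the error arbitrarily little.

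Let $\rho_\varepsilon$ be the sum of the indicators of the $\varrho$-balls of radius $\varepsilon$ about these points, each divided by its measure. As $\varepsilon\to0$, we have $M_{\rho_\varepsilon}f\to\sum_if(x_i)v(x_i)$ uniformly on $X$. A fixed linear map recovers the values $f(x_i)$ from this limit, and the claim follows. ∎

## 4. Lower Bounds for Learned Weights

We now show that the losses in Theorem 3.2 cannot be avoided. The reason is that a vector of polynomials has almost constant direction on most small sets. On such a set, the weight can test only one combination of the functions that oscillate inside it.

**Lemma 4.1.** *Let $N\ge2$, $L>N^2$ and $0<\delta<1$. There are disjoint sets $A_1,\dots,A_L$ of positive measure, and a basis $v_1,\dots,v_N$ of $V_N$ bounded below by a positive constant on these sets, with the following property. For every $K$ and every $q\in V_N^K$ there are unit vectors $\theta_1,\dots,\theta_L\in\mathbb R^K$ such that:*

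1. *$\theta_i\ne\theta_{i+1}$ for fewer than $N$ indices $i$.*
2. *For all but at most $N^2$ indices $i$, we can write $q=\lambda\tilde q$ on $A_i$, where $\lambda\ge0$ is a scalar function, $|\tilde q-\theta_i|\le\delta$, and the entries of $\tilde q$ lie in $\operatorname{span}\{v_l/v_k:k,l\le N\}$.*

*Proof.* By Hypothesis 2.1 we can choose, inductively, points $x_m\in\operatorname{supp}\mu$ such that any $N$ of them give independent evaluation functionals on $V_N$. A nonzero element of $V_N$ then vanishes at fewer than $N$ of these points.

Put $W_1=V_N$. Given $W_k\ne0$, normalize the evaluation functionals on $W_k$, and pass to a subsequence along which they converge to some $\lambda_k\ne0$. Choose $v_k\in W_k$ with $\lambda_k(v_k)=1$, and put $W_{k+1}=\ker\lambda_k$. This produces a basis $v_1,\dots,v_N$. Along the final subsequence, $v_k(x_m)>0$ eventually, and $v_l(x_m)/v_k(x_m)\to0$ for $l>k$.

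Put $\eta=\delta/N$. Taking small neighborhoods of $L$ sufficiently separated terms of the sequence, we obtain disjoint sets of positive measure with
$$\sup_{A_{i+1}}\frac{v_l}{v_k}<\eta^2\inf_{A_i}\frac{v_l}{v_k}\qquad(l>k).\tag{10}$$

If $q=0$, take $\lambda=0$ and let $\tilde q=\theta_i$ be one fixed unit vector. Otherwise write $q=\sum c_kv_k$ with $c_k\in\mathbb R^K$. For each pair $k<l$ with nonzero coefficients, consider the ratio $|c_l|v_l/(|c_k|v_k)$. By (10), with at most one exceptional $i$, this ratio is either less than $\eta$ throughout $A_i$ or greater than $1/\eta$ throughout $A_i$.

Discard the exceptional indices of all pairs. On each remaining $A_i$, one term $|c_k|v_k$ exceeds each of the others by the factor $1/\eta$. Its index $k=k(i)$ is nonincreasing in $i$, by (10). Put $\theta_i=c_k/|c_k|$ and $\tilde q=q/(|c_k|v_k)$. Finally, extend $\theta_i$ to the discarded indices without creating new jumps. ∎

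For nonnegative weights we also need an isotropic family of vectors that is nearly bounded in every direction.

**Lemma 4.2.** *Let $J\ge100K$ and $t=8\sqrt{\log J}$. There are $y_1,\dots,y_J\in\mathbb R^K$ with $\frac1J\sum_sy_sy_s^T=I$ and*
$$\sum_s(\langle\theta,y_s\rangle-t)_+^2\le t^2K\qquad\text{for all unit vectors }\theta .$$

*Proof.* For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+r$ of $\sqrt a$, except with probability at most $2e^{-r^2/2}$ [4, Theorem II.13]. By a union bound, some $J\times K$ matrix $G$ has smallest singular value at least $\sqrt J/2$, while every submatrix formed by $K$ rows has norm at most $4\sqrt{K\log J}$.

Let $y_s$ be the rows of $\sqrt J\,G(G^TG)^{-1/2}$. They are isotropic, and any $K$ of them form a matrix of norm at most $t\sqrt K$. So the $K$ largest of the numbers $|\langle\theta,y_s\rangle|$ have sum of squares at most $t^2K$. All the others are then at most $t$. ∎

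**Theorem 4.3.** *Let $0<\alpha<1/2$. For every sufficiently large power of two $N$ there are sets $X_N,X_N^+\in\mathcal K_\alpha$ with*
$$m_N(X_N)\ge c_\alpha N^{-2\alpha^2},\qquad m_N^+(X_N^+)\ge c_\alpha N^{-2\alpha^2/(1+2\alpha)}(\log N)^{-1/2}.$$

*Proof.* We treat the signed and the nonnegative case together. Take, respectively,
$$K=\lceil N^{2\alpha}\rceil\qquad\text{and}\qquad K=\lceil N^{2\alpha/(1+2\alpha)}\rceil.$$
Let $L=N^a$ and $J=N^{a'}$. The integers $a,a'\ge3$, which depend only on $\alpha$, and the number $\delta$ will be chosen in Step 4. Apply Lemmas 4.1 and 4.2 with these parameters.

**Step 1: the set.** Split each $A_i$ into $J$ pieces $A_{is}$ of equal measure. Define
$$e_0=(L\mu(A_i))^{-1/2}\ \text{ on }A_i,\qquad e=(e_1,\dots,e_K)^T=e_0y_s\ \text{ on }A_{is},$$
and extend these functions by zero. Then
$$\int_{A_i}e_0^2\,d\mu=\frac1L,\qquad\int_{A_i}ee^Td\mu=\frac IL .$$
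For $N\le2^l\le L$, divide $\{1,\dots,L\}$ into $2^l$ equal intervals. A *block of level $l$* is the union of the $A_i$ over one such interval. Consider the following spaces $H$, each with an upper bound $n_H$ for its dimension.

| Space | Spanned by | $n_H$ |
|---|---|---|
| $H_0$ | $e_1,\dots,e_K$ | $K$ |
| $H_l$, signed case | $1_Ae_k$, with $A$ a block of level $l$ and $1\le k\le K$ | $K2^l$ |
| $H_l$, nonnegative case | $1_Ae_0$, with $A$ a block of level $l$ | $2^l$ |
| $H'$ | $1_{A_i}e_k$, with $0\le k\le K$ | $2KL$ |
| $H''$ | $1_{A_{is}}v_j/v_k$ | $JLN^2$ |

The last space contains all the others. Let $X$ be the convex hull of the centered balls of radius $(2n_H)^{-\alpha}$ in these spaces.

In either case each $n_H$ is at least twice the preceding one. So the spaces with $2n_H\le n$ have a sum of dimension at most $n$, and the remaining balls have radius at most $(n+1)^{-\alpha}$. Hence $X\in\mathcal K_\alpha$.

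Let $\|\cdot\|_X$ be the norm on $H''$ with unit ball $X$. For a vector function $f=(f_1,\dots,f_K)^T$ put $[f]=\sum_j\|f_j\|_X$. By Cauchy–Schwarz,
$$[f]\le(2n_H)^\alpha\sqrt K\,\|f\|\qquad\text{for }f\in H^K.\tag{11}$$

**Step 2: duality.** Suppose that a weight $\rho$ admits a decoder with error at most $r$ on $X$. If $g\in X$ and $M_\rho g=0$, then $g$ and $-g$ have the same moments, so $\|g\|\le r$. Thus $g\mapsto\int e_jg\,d\mu$ has norm at most $r$ on $H''\cap\ker M_\rho$, with respect to $\|\cdot\|_X$.

By Hahn–Banach, this restriction extends to $H''$ with the same norm. The difference between the original functional and the extension vanishes on $H''\cap\ker M_\rho$. It therefore equals $g\mapsto\int gq_j\rho\,d\mu$ for some $q_j\in V_N$. With $q=(q_1,\dots,q_K)^T$ we obtain
$$\int\langle e,f\rangle\,d\mu-\int\langle q,f\rangle\rho\,d\mu\le r[f]\qquad\text{for }f\in(H'')^K.\tag{12}$$

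**Step 3: a test function.** Apply Lemma 4.1 to $q$, and let $\theta$ be the function equal to $\theta_i$ on $A_i$. Let $\mathcal G$ be the union of the $A_i$ on which property 2 holds, and $\mathcal G'$ the union of the others. Define
$$b=\langle\theta,e\rangle\theta,\qquad b'=0\qquad\text{in the signed case},$$
$$b=te_0\theta,\qquad b'=(\langle\theta,e\rangle-te_0)_+\theta\qquad\text{in the nonnegative case}.$$
Put $z=e-b-b'$. Then $\langle\theta,z\rangle=0$ in the first case, and $\langle\theta,z\rangle\le0$ in the second. Set
$$f=\langle\tilde q,\theta\rangle z-\langle\tilde q-\theta,z\rangle\theta\quad\text{on }\mathcal G,\qquad f=0\quad\text{elsewhere}.$$
Since $z$ and $\theta$ are constant on each $A_{is}$, we have $f\in(H'')^K$. On $\mathcal G$,
$$|f-z|\le2\delta|z|,\qquad\langle\tilde q,f\rangle=\langle\tilde q,\theta\rangle\langle\theta,z\rangle,\qquad\langle\tilde q,\theta\rangle>0.$$
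Hence $\langle q,f\rangle=0$ in the signed case, and $\langle q,f\rangle\rho\le0$ in the nonnegative case. In both cases (12) gives
$$\int\langle e,f\rangle\,d\mu\le r[f].\tag{13}$$

**Step 4: negligible terms.** Write $f=e-b+g$, where
$$g=-1_{\mathcal G'}(e-b)-1_{\mathcal G}b'+1_{\mathcal G}(f-z).$$
The first summand lies in $(H')^K$ and has norm at most $NL^{-1/2}(\sqrt K+t)$. The other two lie in $(H'')^K$. By Lemma 4.2, $\|b'\|\le t\sqrt{K/J}$. Thus (11) gives
$$[g]\le(4KL)^\alpha\sqrt K\,\frac{N(\sqrt K+t)}{\sqrt L}+(2JLN^2)^\alpha\sqrt K\Big(t\sqrt{\frac KJ}+2\delta(\sqrt K+2t)\Big).$$
Recall that $\alpha<1/2$, $K\le N$ and $t=8\sqrt{a'\log N}$. We can therefore choose first $a$, then $a'$, and finally $\delta=\delta(N)$, so that $[g]\le1$ for large $N$. These choices do not depend on $\rho$ or on the sets $A_i$.

Since $X$ lies in the unit ball, $|\int\langle e,g\rangle\,d\mu|\le[g]\le1$. Also $\int\langle e,b\rangle\,d\mu\le t$ in both cases. Hence, for large $N$,
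$$\int\langle e,f\rangle\,d\mu\ge K-t-1\ge K/2.\tag{14}$$

**Step 5: the main terms.** By (11), $[e]\le CK^{1+\alpha}$. To estimate $[b]$, let $(Y_i)_{i\le L}$ be a sequence in the unit ball of a Euclidean space, with fewer than $N$ jumps. Decompose it as
$$Y=\sum_{N\le2^l\le L}Y^{(l)}.$$
Here the first term is the average of $Y$ over the coarsest intervals, and the others are the differences of averages at consecutive levels. Such a difference vanishes on every interval of level $l-1$ that contains no jump. Consequently
$$\frac1L\sum_i|Y_i^{(l)}|^2\le2N2^{-l}\qquad\text{for every }l.$$

In the signed case take $Y_i=\theta_i\theta_i^T$, with the Hilbert–Schmidt norm. Then $b=\sum_lY^{(l)}e$ and $Y^{(l)}e\in H_l^K$. By (11) and the choice of $K$,
$$[b]\le C\sqrt K\sum_{2^l\ge N}(K2^l)^\alpha(N2^{-l})^{1/2}\le C\sqrt K(KN)^\alpha\le CK^{1+\alpha}.$$
In the nonnegative case take $Y_i=\theta_i$. Then $b=t\sum_le_0Y^{(l)}$, and in the same way
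$$[b]\le Ct\sqrt K\,N^\alpha\le CtK^{1+\alpha}.$$

Combining these bounds with (13) and (14) gives $r\ge cK^{-\alpha}$ in the signed case, and $r\ge cK^{-\alpha}/t$ in the nonnegative case. These are the asserted estimates. ∎

## 5. Approximation Rates for Operator Learning

We can now prove the first two rows of Table 1. Below the threshold $\alpha=1/2$, a single set of inputs exhibits both rates for all large $N$.

**Theorem 5.1.** *Let $\alpha>0$, and put*
$$\beta=\min(\alpha,2\alpha^2),\qquad\beta^+=\begin{cases}\dfrac{2\alpha^2}{1+2\alpha},&\alpha\le1/2,\\[2mm]\alpha,&\alpha>1/2.\end{cases}$$

*(a) Every $X\in\mathcal K_\alpha$ satisfies $m_N(X)\lessapprox N^{-\beta}$ and $m_N^+(X)\lessapprox N^{-\beta^+}$.*

*(b) There is a convex symmetric $X\in\mathcal K_\alpha$ such that $N^{-\beta}\lessapprox m_N(X)$ and, if $\alpha\ne1/2$, also $N^{-\beta^+}\lessapprox m_N^+(X)$.*

*The constants do not depend on $d$, $\mu$ or the spaces $V_N$.*

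*Proof.* (a) For $\alpha>1/2$, use Theorem 3.3. For $\alpha\le1/2$, Theorem 3.2 gives
$$m_N(X)\lessapprox K^{-\alpha}+K^{1/2-\alpha}N^{-\alpha},\qquad m_N^+(X)\lessapprox K^{-\alpha}+K^{1/2}N^{-\alpha}.$$
Take $K$ to be the integer part of $N^{2\alpha}/(C\log^CN)$ in the first estimate, and of $N^{2\alpha/(1+2\alpha)}/(C\log^CN)$ in the second.

(b) For $\alpha\ge1/2$, take an ellipsoid with semiaxes $k^{-\alpha}$, $k\ge1$. Any $N$ linear functionals vanish on some element of it of norm $(N+1)^{-\alpha}$.

For $\alpha<1/2$, let $X$ be the closed convex hull of the sets $(4s^2)^{-\alpha}X_{2^s}$ and $(4s^2)^{-\alpha}X_{2^s}^+$ from Theorem 4.3, over all large $s$. Given $n$, approximate each of the two sets with index $s$ by a subspace of dimension $\lfloor n/4s^2\rfloor$. The dimensions add up to at most $n$, and each error is at most
$$\big(4s^2(\lfloor n/4s^2\rfloor+1)\big)^{-\alpha}\le(n+1)^{-\alpha}.$$
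So $X$ is compact and belongs to $\mathcal K_\alpha$. Theorem 4.3 gives the lower bounds for $N=2^s$, and monotonicity gives them for all large $N$. ∎

The moment widths control the accuracy of the whole architecture. In the next statement, networks have a continuous nonpolynomial activation and an affine output layer. Polynomials are identified with their coefficient vectors.

**Theorem 5.2.** *Let $X\subset L^2(\mu)$ be compact, and let $T:X\to L^2(\mu)$ have modulus of continuity $\Omega$. Let $r>m_N(X)$ and $\varepsilon>0$. There are a neural network weight $\rho$ for which $P_N$ is defined, an integer $n$, and a network $F:\mathbb R^N\to\mathbb R^n\cong V_n$ such that*
$$\sup_{f\in X}\|T(f)-F(P_Nf)\|\le\Omega(2r)+\varepsilon .$$
*If $r>m_N^+(X)$, then $\rho$ can be taken strictly positive. Conversely, if $T$ is the identity, every such model has error at least $m_N(X)$, and at least $m_N^+(X)$ when $\rho\ge0$.*

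*Proof.* The converse is immediate from Definition 2.2.

For the direct statement, choose a weight $\rho_0$ admitting a decoder with error less than $r$. Two elements of $X$ with the same moments are then at distance less than $2r$. By compactness there is $\eta>0$ such that, for all $\rho$ sufficiently close to $\rho_0$ in $L^2(\mu)$,
$$f,f'\in X,\quad|M_\rho f-M_\rho f'|\le\eta\quad\Longrightarrow\quad\|f-f'\|\le2r.$$

Networks are dense in the continuous functions on compact sets [11, Theorem 3.1]. So $\rho$ can be taken to be a network, strictly positive if $\rho_0\ge0$. For $k\le N$, the Gram determinant of $V_k$ with weight $\rho+s$ is a polynomial in $s$. Its leading coefficient is the Gram determinant for $\mu$, which is nonzero. After adding a small positive constant to $\rho$, all these determinants are therefore nonzero. The Gram–Schmidt process then defines $P_N$.

Choose finitely many $f_i\in X$ whose moments form an $\eta/2$-net of $M_\rho X$. Following the Leray–Schauder construction used in [15], put
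$$F_0(y)=\frac{\sum_i(\eta-|y-M_\rho f_i|)_+\,T(f_i)}{\sum_i(\eta-|y-M_\rho f_i|)_+}.$$
This map is continuous on $M_\rho X$, and $\|T(f)-F_0(M_\rho f)\|\le\Omega(2r)$ for $f\in X$. Replace each $T(f_i)$ by a polynomial within $\varepsilon/2$ of it, and express $y$ through the coefficients of $P_Nf$. Approximating the resulting finite-dimensional map by a network, within $\varepsilon/2$, completes the proof. ∎

No uniform bound on the projections is needed here. For Lipschitz operators on sets in $\mathcal K_\alpha$ with $\alpha<1/2$, the two theorems determine the worst-case input dimension required for accuracy $\varepsilon$. Up to logarithms, it is
$$\varepsilon^{-1/(2\alpha^2)}\ \text{ for signed weights},\qquad\varepsilon^{-1/(2\alpha^2)-1/\alpha}\ \text{ for nonnegative weights}.$$
For $\alpha=1/4$ these dimensions are $\varepsilon^{-8}$ and $\varepsilon^{-12}$, compared with $\varepsilon^{-4}$ for an unrestricted linear encoder.

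## 6. Conclusions and Future Perspectives

Learning the weight turns an encoder with no guaranteed rate into one with an algebraic rate on every set with algebraically decaying widths. For $\alpha\ge1/2$, one signed weight achieves the same worst-case exponent as $N$ freely chosen functionals. Below this threshold it loses a precisely determined power of $N$, and requiring a nonnegative weight loses a further power. This gives a quantitative reason to keep the quasi-inner products allowed in [15].

Several questions remain open. We have not determined the logarithmic factors, nor the exponent for nonnegative weights at the single value $\alpha=1/2$. That exponent lies between its one-sided limits $1/4$ and $1/2$. The proofs use the Hilbert space structure, and we do not know the exponents in $L^p$ for $p\ne2$.

Finally, our estimates concern the dimension of the encoder. They do not bound the size of the networks or the conditioning of the orthogonal polynomials. The weights of Theorem 3.2 are explicit random functions built from approximating subspaces, so it is natural to ask whether they can be estimated from data and used to initialize training.
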